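# A Short Proof of the $O(nL)$ Iteration Bound for Computing Bounds in Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamath and Karmarkar bound the minimum of a quadratic form $x^TQx$ on $\{-1,1\}^n$ by minimizing the trace of $Q-Z$ over the diagonal matrices $Z$ that keep $Q-Z$ positive semidefinite. For an integer input of $L$ bits, they reach precision 1 in $O(nL)$ iterations of two matrix inversions each, without knowing the optimal value. We give a short proof of this complexity theorem by means of a different, greedy iteration with the same cost. Convergence follows from one induction, with no dual problem, central path or rule for updating an estimate of the optimum. We also give a condensed proof for the original iteration. As in the original work, arithmetic is exact and has unit cost.

**Keywords:** Quadratic optimization, semidefinite programming, interior point methods, iteration bounds.

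## 1 Outline

Section 2 states the problem and relates our proof to earlier ones. Section 3 proves two estimates on eigenvalues and describes the algorithm. Section 4 bounds the number of iterations and the work in each, which proves the theorem. Section 5, on which the theorem does not depend, treats the original iteration. Section 6 concludes.

## 2 Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, and let $\lambda_{max}$ be the largest absolute value of its eigenvalues. We want a lower bound on

$$f_{min}=\min\{x^TQx \mid x\in\{-1,1\}^n\}.\tag{1}$$

Write $A\succeq0$ if $A$ is positive semidefinite and $A\succ0$ if it is positive definite. If $Z$ is diagonal and $Q-Z\succeq0$, then $x^TQx\ge x^TZx=tr(Z)$ for every sign vector $x$, so $f_{min}\ge tr(Z)$. The best such bound is $tr(Q)-v^*$, where

$$v^*=\min\{tr(Q-Z)\mid Z\text{ diagonal},\ Q-Z\succeq0\}.\tag{2}$$

The choice $Z=-\lambda_{max}I$ is feasible, so $v^*\le2n\lambda_{max}$. Positive semidefinite matrices of trace at most $2n\lambda_{max}$ form a compact set, so the minimum is attained at some $M^*=Q-Z^*$. If $Q$ is diagonal, then $Z=Q$ is optimal. *We assume from now on that $Q$ is not diagonal.* Then $n\ge2$, $M^*\ne0$ and $v^*>0$.

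Kamath and Karmarkar [6] solve (2) to a small precision $\epsilon$ in $O(n\ln\frac{2n\lambda_{max}+n}{\epsilon})$ iterations. They first reduce a potential function that involves $v^*$. They then replace $v^*$ by an increasing sequence of estimates, as Todd and Burrell [14] did for Karmarkar's linear programming method [7]. Saxena's simplified account [13] of that method assumes that the optimal value is known.

Path following gives a better bound, with $\sqrt n$ in place of the leading factor $n$ [9]. The simplest proof of this kind that we know is that of Roos and Vial [12], carried over to matrices by He, de Klerk, Roos and Terlaky [5]. It uses a dual solution and a measure of distance from the central path. It must control that distance under a Newton step and under a change of the path parameter, and then bound the duality gap.

Our proof needs neither the estimates of $v^*$ nor the path. We attach to each iterate a ball in which *every* point has a larger determinant and *some* point is the iterate plus a multiple of $M^*$. The algorithm moves to the point of the ball that maximizes one fixed ratio, and the analysis compares the two points.

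Most of the ingredients are known.

- The estimates of Lemma 3.1 are standard matrix forms of those behind [7].
- Measuring progress by the growth of a product on an unbounded set goes back to de Ghellinck and Vial [4]; see also Bayer and Lagarias [2].
- Ratios of linear functions appear in the treatments of the projective method by Anstreicher [1] and Padberg [10].
- The closest work is that of Litvinchev [8] for linear programs and of Renegar and Sondjaja [11] for semidefinite programs. Both take directions from a circular cone that contains the feasible cone, and our ball is a translated cross section of that cone. Their relaxed problems may be unbounded. Litvinchev, as described in [11], treats this as a separate case using updated lower bounds. Renegar and Sondjaja use duality to keep the iterates in a region where it does not occur.

What we believe to be new is the selection rule (4), started at the identity matrix. Its subproblem always has a solution, and this removes the case distinction, the updated bounds and the duality argument.

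## 3 A Greedy Interior Point Approach

### 3.1 Homogenizing the Problem

We work in the linear space

$$V=\{tQ+D\mid t\in R,\ D\text{ diagonal}\}.$$

Since $Q$ is not diagonal, $\tau(tQ+D)=t$ defines a linear function on $V$. We have $\tau(I)=0$ and $\tau(M^*)=1$. Any $M\succ0$ in $V$ with $\tau(M)>0$ gives the feasible point $Z=Q-M/\tau(M)$ of (2).

### 3.2 Properties of the Local Norm

A matrix $M\succ0$ defines an inner product and a norm on symmetric matrices:

$$\langle A,B\rangle=tr(M^{-1}AM^{-1}B),\qquad \|A\|^2=\langle A,A\rangle .$$

These always refer to the current matrix $M$. Note that $\|M\|^2=n$.

**Lemma 3.1 Two Eigenvalue Estimates**
*Let $M\succ0$ and let $N$ be symmetric.*

*(a) If $N\succeq0$, then $\|N\|\le\langle M,N\rangle$.*

*(b) If $\|N\|\le\frac12$, then $M+N\succ0$ and $\det(M+N)\ge e^{\langle M,N\rangle-1/4}\det M$.*

**Proof:**
Let $x_1,\dots,x_n$ be the eigenvalues of $M^{-1/2}NM^{-1/2}$. Then $\langle M,N\rangle=\sum x_i$ and $\|N\|^2=\sum x_i^2$.

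In (a) the $x_i$ are nonnegative, so $\sum x_i^2\le(\sum x_i)^2$.

In (b) we have $|x_i|\le\frac12$, so $M+N\succ0$ and

$$\ln\frac{\det(M+N)}{\det M}=\sum\ln(1+x_i)\ge\sum(x_i-x_i^2)\ge\langle M,N\rangle-\tfrac14 .$$

Here $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, because the difference vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. ∎

### 3.3 Description of the Algorithm

For $M\succ0$ in $V$, define the ball

$$B(M)=\{M+N\mid N\in V,\ \langle M,N\rangle=\tfrac12,\ \|N\|\le\tfrac12\}.\tag{3}$$

The algorithm, shown in Figure 1, repeatedly moves to a point $A\in B(M)$ that maximizes

$$\rho(A)=\frac{\tau(A)}{tr(A)-n}.\tag{4}$$

Section 4.2 gives this point in closed form.

> **Greedy bound** *(in: $Q,\epsilon$; out: $Z$, bound)*
>
> 1. $M^{(0)}=I$; $K=0$
> 2. While $\tau(M^{(K)})<n/\epsilon$: let $M^{(K+1)}$ maximize $\rho$ on $B(M^{(K)})$, and set $K=K+1$
> 3. $Z=Q-M^{(K)}/\tau(M^{(K)})$; $bound=tr(Z)$

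Figure 1: The greedy algorithm

## 4 Complexity Analysis

We use the inequality of the arithmetic and geometric means in the form

$$tr(A)\ge n(\det A)^{1/n}\qquad(A\succ0).\tag{5}$$

### 4.1 Growth of the Determinant

**Lemma 4.1 The Invariant**
*Each iterate is well defined and positive definite, and satisfies*

$$\det M^{(K)}\ge e^{K/4},\qquad tr(M^{(K)})-n\le v^*\tau(M^{(K)}).\tag{6}$$

**Proof:**
For $M^{(0)}=I$ both relations are equalities. Suppose the lemma holds for $M=M^{(K)}$.

By Lemma 3.1(b), every $A\in B(M)$ is positive definite and has $\det A\ge e^{(K+1)/4}>1$. Hence $tr(A)>n$ by (5), and $\rho$ is continuous on the compact set $B(M)$.

Choose $s>0$ with $\langle M,sM^*\rangle=\frac12$. By Lemma 3.1(a) this is possible, and $A^*=M+sM^*$ lies in $B(M)$. In particular the maximizer $M^{(K+1)}$ exists. Passing from $M$ to $A^*$ adds $sv^*$ to both sides of the second inequality in (6). Therefore

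$$1\le v^*\rho(A^*)\le v^*\rho(M^{(K+1)}),$$

which is that inequality for $M^{(K+1)}$. ∎

### 4.2 Work in One Iteration

**Lemma 4.2 Optimizing a Ratio over a Ball**
*An iteration can be carried out with two inversions of positive definite $n\times n$ matrices, one square root and $O(n^2)$ further arithmetic operations.*

**Proof:**
Let $M=tQ+D$ be the iterate and compute $W=M^{-1}$. The product $WQ$ costs $O(n^2)$ operations: it equals $(I-WD)/t$ if $t\ne0$, and $W$ is diagonal if $t=0$. In the basis $Q,e_1e_1^T,\dots,e_ne_n^T$ of $V$, the inner product has the positive definite Gram matrix $G$ with entries

$$G_{00}=tr((WQ)^2),\qquad G_{0i}=(WQW)_{ii},\qquad G_{ij}=W_{ij}^2\qquad(1\le i,j\le n).$$

Forming $G$ costs $O(n^2)$ operations. We obtain $G^{-1}$ by inverting the block $(W_{ij}^2)$ and applying the formula for a bordered inverse. After that, each step below costs $O(n^2)$ operations.

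Let $V_0$ be the orthogonal complement of $M$ in $V$. Writing $N=M/(2n)+U$ in (3) gives

$$B(M)=\{C+U\mid U\in V_0,\ \|U\|\le r\},\qquad C=\Big(1+\frac1{2n}\Big)M,\quad r^2=\frac{n-1}{4n}.$$

Use $G^{-1}$ to represent $\tau$ and $tr$ by elements of $V$, and remove their components along $M$. This gives $T,P\in V_0$ with

$$\rho(C+U)=\frac{a+\langle T,U\rangle}{b+\langle P,U\rangle},\qquad a=\tau(C),\quad b=tr(C)-n .$$

The denominator is positive on the ball, as shown in the proof of Lemma 4.1, so $b>r\|P\|$.

The equation $\rho(C+U)=\mu$ reads $\langle T-\mu P,U\rangle=\mu b-a$. It has a solution $U\in V_0$ with $\|U\|\le r$ exactly when

$$(\mu b-a)^2-r^2\|T-\mu P\|^2\le0 .$$

The left side is a quadratic in $\mu$ with positive leading coefficient, so the maximum of $\rho$ is its larger root $\mu$. It is attained at

$$U=\frac{\mu b-a}{\|T-\mu P\|^2}\,(T-\mu P),$$

or at $U=0$ if $T=\mu P$. ∎

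### 4.3 Convergence to the Optimal Value

**Theorem 4.3**
*Let $Q$ be real, symmetric and not diagonal, and let $\epsilon>0$. The algorithm of Figure 1, which does not use $v^*$, stops after at most*

$$\Big\lceil 4n\ln\Big(1+\frac{v^*}{\epsilon}\Big)\Big\rceil\le\Big\lceil 4n\ln\Big(1+\frac{2n\lambda_{max}}{\epsilon}\Big)\Big\rceil$$

*iterations. It returns a diagonal $Z$ with $Q-Z\succ0$ and $tr(Q-Z)\le v^*+\epsilon$.*

*If $Q$ is an integer matrix given by $L$ bits and $\epsilon\ge2^{-L}$ (for example $\epsilon=1$), the algorithm takes $O(nL)$ iterations of two matrix inversions each. In total it uses $O(n^{3.38}L)$ exact arithmetic operations and square roots.*

**Proof:**
By (5) and (6),

$$n\,(e^{K/(4n)}-1)\le tr(M^{(K)})-n\le v^*\tau(M^{(K)}).$$

Thus $\tau(M^{(K)})\ge n/\epsilon$ as soon as $K\ge4n\ln(1+v^*/\epsilon)$. For the final iterate $M$, we have $Q-Z=M/\tau(M)\succ0$, and (6) gives

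$$tr(Q-Z)\le v^*+\frac{n}{\tau(M)}\le v^*+\epsilon .$$

For integer input, $\lambda_{max}\le n2^L$ and $\ln n\le L$, so the logarithm is $O(L)$. A positive definite matrix can be inverted in $O(n^{2.38})$ operations by block recursion and fast matrix multiplication [3]. Lemma 4.2 then gives the total. ∎

## 5 The Original Algorithm

Lemma 3.1 also yields the bound for the particular iteration of [6]. The proof below is a condensed form of the argument of Kamath and Karmarkar. A triangle inequality replaces their case analysis, and known and unknown $v^*$ are treated together.

Their method keeps a matrix $M=Q-Z\succ0$ and a number $v<tr(M)$. It starts from $M=Q-(\lambda_{min}-1)I$, where $\lambda_{min}$ is the least eigenvalue of $Q$. The initial $v$ is $0$, or $v^*$ if that is known. For diagonal $D$, put

$$\ell_v(D)=\langle M,D\rangle-\frac{2n\,tr(D)}{tr(M)-v},\qquad m(v)=\max\{\ell_v(D)\mid D\text{ diagonal},\ \|D\|\le\tfrac12\}.$$

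Thus $\ell_v$ is the linearized decrease of their potential function. While $tr(M)-v\ge\epsilon$, the method repeats the following two steps. (We follow the description in Lemma 5.1 of [6], with $\alpha=\frac12$.)

1. If $m(v)<\frac12$, raise $v$ until $m(v)=\frac12$.
2. Add to $M$ a matrix $D$ that attains $m(v)$.

**Lemma 5.1**
*Let $\Lambda=2n\lambda_{max}+n$ and $0<\epsilon\le\Lambda$. The method is well defined, and it stops with $tr(M)<v^*+\epsilon$ after at most $1+4n\ln(\Lambda^3/\epsilon^2)$ iterations. This is $O(nL)$ for an integer input of $L$ bits and $\epsilon\ge2^{-L}$.*

**Proof:**
Suppose $M\succ0$ and $v\le v^*$, as at the start. Then $tr(M)>v^*$, since a small multiple of $I$ can be subtracted from $M$. So $m$ is continuous on $[v,v^*]$. By Lemma 3.1(a),

$$\ell_{v^*}(M^*-M)=\langle M,M^*\rangle+n\ge\|M^*\|+\|M\|\ge\|M^*-M\|>0,$$

and hence $m(v^*)\ge\frac12$. Step 1 is therefore possible and preserves $v\le v^*$. Step 2 preserves $M\succ0$ by Lemma 3.1(b).

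Let $\gamma=tr(M)-v$, which is always positive, and consider $\det M/\gamma^{2n}$. At the start $M\succeq I$ and $\gamma\le\Lambda$, so this quantity is at least $\Lambda^{-2n}$. Step 1 does not decrease it. Step 2 multiplies $\gamma$ by $1+tr(D)/\gamma\le e^{tr(D)/\gamma}$. By Lemma 3.1(b), it therefore multiplies the quantity by at least $e^{\ell_v(D)-1/4}\ge e^{1/4}$.

If $\gamma\ge\epsilon$ after $K$ iterations, then (5), $v\le\Lambda$ and $n\ge2$ give

$$\frac{e^{K/(4n)}}{\Lambda^2}\le\frac{(\det M)^{1/n}}{\gamma^2}\le\frac{\gamma+\Lambda}{n\gamma^2}\le\frac{\Lambda}{\epsilon^2}.$$

So $K\le4n\ln(\Lambda^3/\epsilon^2)$. On termination, $tr(M)<v+\epsilon\le v^*+\epsilon$. ∎

## 6 Conclusions

The $O(nL)$ bound for problem (2) follows from two facts about the ball (3): every point increases the determinant by a constant factor, and one point adds a multiple of the optimal matrix. Maximizing the ratio (4) does at least as well as that point without knowing it. The gain is in the simplicity of the proof, since path following methods need asymptotically fewer iterations than our bound allows. Like [6], we count exact arithmetic operations and do not analyse rounding errors.
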